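\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sparse}{sparse}
\DeclareMathOperator{\clip}{clip}

\title{Robust High-Dimensional Linear Learning\\ with a Cube Root Number of Gradient Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

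\begin{document}
\maketitle

\begin{abstract}
We study sparse linear learning when the risk is accessed through gradient estimates with adversarial errors. For sparsity $s$, coordinatewise smoothness $L$ and quadratic growth $\kappa$, the main theorem of Merad and Ga\"iffas uses at least $sL/\kappa$ estimates per stage, and accelerated methods use about $\sqrt{sL/\kappa}$. We show that $(sL/\kappa)^{1/3}$ estimates suffice, up to logarithmic factors, for every smooth convex loss and without knowledge of the covariance of the features. No deterministic method improves the exponent, even for least squares with exact gradients. The final error is of order $\eps/\kappa$, where $\eps$ only bounds the Euclidean norm of the $s$ largest entries of the gradient error. For non smooth losses, the number of estimates drops from quadratic to nearly linear in $1/\eps$. Both results rest on a new polynomial-time cutting plane method. We apply it to heavy-tailed and corrupted data without sample splitting.
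\end{abstract}

\section{Introduction}

A learning algorithm can be protected against heavy tails and outliers by feeding it robust estimates of the gradient of the risk~\cite{prasad,llc}. The errors of such estimates are small, but they are biased and partly chosen by an adversary. Each estimate also costs a pass over the data or a fresh batch of samples. The optimization method should therefore tolerate arbitrary small errors and request few gradients.

Merad and Ga\"iffas~\cite{mg} developed this approach for high-dimensional linear learning. Suppose that the loss is convex and $\gamma$-smooth, and that the risk grows quadratically, with constant $\kappa$, around an $s$-sparse minimizer $\ts\in\R^d$. The risk is then smooth for the $\ell_1$ norm with constant $L=\gamma\max_j\E X_j^2$. Given gradients with $\ell_\infty$ error $\bar\epsilon$ and a starting point at $\ell_1$ distance $R$ from $\ts$, their Theorem~1 states that $K$ stages of mirror descent reach
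\begin{equation}\label{eq:mg}
\|\theta^{(K)}-\ts\|_2\lesssim \frac{2^{-K/2}R}{\sqrt s}+\frac{\sqrt s\,\bar\epsilon}{\kappa}
\quad\text{with}\quad
O\Big(\Big(\frac{LR}{\bar\epsilon}+K\frac{sL}{\kappa}\Big)\log d\Big)\ \text{estimates.}
\end{equation}
Acceleration has since brought the cost of a stage down to about $\sqrt{sL/\kappa}$~\cite{ijll}, and the accelerated rate is essentially optimal for general $\ell_1$-smooth functions on the $\ell_1$ ball~\cite{gn}. This leaves the following question: \emph{how many gradient estimates does sparse linear learning require?}

We show that the answer is a cube root. The risk of a linear predictor has more structure than $\ell_1$-smoothness: its curvature at every point is dominated by one matrix, $\gamma\E XX^\top$, whose diagonal is at most $L$. This matrix is unknown and its operator norm may be of order $dL$. We design a method which benefits from it without estimating it.

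\subsection{Main contributions}

\begin{itemize}
\item We improve both parts of~\eqref{eq:mg} in Theorem~\ref{thm:smooth}. The number of estimates becomes $\wt O(K(sL/\kappa)^{1/3})$, where $\wt O$ hides logarithmic factors. The term $\sqrt s\,\bar\epsilon$ is replaced by a bound $\eps$ on the Euclidean norm of the $s$ largest errors. One can always take $\eps=\sqrt s\,\bar\epsilon$, and $\eps$ may be up to $\sqrt s$ times smaller.
\item We prove a lower bound for deterministic methods which matches the cost of a stage up to logarithms when $4\le L/\kappa\le s^2$ (Theorem~\ref{thm:lower}).
\item For non smooth losses, a stage costs $\wt O(1/\bar\epsilon)$ estimates (Theorem~\ref{thm:nonsmooth}), against order $1/\bar\epsilon^{2}$ in~\cite[Theorem 2]{mg}.
\item We give a gradient estimator which is accurate uniformly over the parameter set. The resulting rate under heavy tails and corruption involves the whole sample size $n$ (Corollary~\ref{cor:stat}), whereas~\cite[Corollary 1]{mg} divides $n$ by the number of iterations.
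\end{itemize}

The resource we save is the number of gradient estimates. The computation between two estimates does not access the data and takes polynomial time, but it is much heavier than a mirror descent step. Because of the logarithmic factors, the gain in a stage appears once $sL/\kappa$ exceeds a power of $\log d$. We treat vanilla and group sparsity, but not the low-rank problem which~\cite{mg} also covers.

\subsection{Related Works}

The outer loop we use, which thresholds the iterate and shrinks the domain after each stage, is that of Juditsky, Kulunchakov and Tsyntseus~\cite{jkt} and of~\cite{mg}. Ilandarideva, Juditsky, Lan and Li~\cite{ijll} accelerate it for unbiased gradient noise, and d'Aspremont~\cite{daspremont} shows that acceleration tolerates bounded errors on a bounded domain. To our knowledge, $\sqrt{sL/\kappa}$ is the best previous dependence on these parameters for a general loss.

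Cube root complexities are known under other hypotheses. Ouyang~\cite{ouyang}, for quadratics, and Mart\'inez-Rubio, Bullins, Guzm\'an and Molina~\cite{mbgm}, in general, obtain a rate $\wt O(1/T^3)$ on the $\ell_1$ ball for functions which are smooth in the \emph{Euclidean} norm; see also~\cite{mrg,loginov}. For a risk, the relevant constant is then $L_2=\gamma\|\E XX^\top\|_{\mathrm{op}}$, which is of order $dL$ for equicorrelated features. Liu et al.~\cite{lzxyf} obtain cube root bounds for quadratics in terms of the full trace of the Hessian, which again can be $dL$. Karmarkar, O'Carroll and Sidford~\cite{kos} solve $\ell_2$-$\ell_1$ matrix games to accuracy $\epsilon$ with $\wt O(\epsilon^{-2/3})$ matrix-vector products. This gives a cube root bound for least squares with bounded columns, given exact products with the design matrix and its transpose. Like them, we use the fact that bounded columns mean a bounded trace in the local norm of an entropy. Our setting allows any smooth loss, and offers only perturbed gradients. Table~\ref{table} compares the bounds.

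Our inner method modifies the center of gravity method~\cite{levin,newman,bv}. Querying between a current solution and a proposed point is a device of accelerated level methods~\cite{lan}, and the averaging of Section~\ref{sec:nonsmooth} is an accuracy certificate in the sense of~\cite{nor}. The lower bound adapts Nemirovski's resisting oracle~\cite{nemirovski}.

On the statistical side, measuring errors on their $s$ largest entries is customary in robust sparse estimation~\cite{llc,dklp}, and so is clipping heavy-tailed covariates~\cite{fwz}. For linear regression with at least about $s^2$ samples, filtering gives a better dependence on the corruption rate than our Corollary~\ref{cor:stat}; see~\cite{ln}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Gradient calls for $K$ stages & Gradient errors\\
\midrule
Merad and Ga\"iffas~\cite{mg} & $LR/\bar\epsilon+K\,sL/\kappa$ & adversarial\\
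Ilandarideva et al.~\cite{ijll} & $K\,(sL/\kappa)^{1/2}$ & unbiased\\
Mart\'inez-Rubio et al.~\cite{mbgm}, restarted & $K\,(sL_2/\kappa)^{1/3}$, \ $L\le L_2\le dL$ & none\\
Theorem~\ref{thm:smooth} & $K\,(sL/\kappa)^{1/3}$ & adversarial\\
\midrule
Lower bound for one stage, Theorem~\ref{thm:lower} & $\min\{(sL/\kappa)^{1/3},s\}$ & none\\
\bottomrule
\end{tabular}
\caption{Vanilla sparsity with a smooth loss, omitting constants and logarithms. A stage divides the optimization error by a constant.}
\label{table}
\end{table}

\subsection{Agenda}

Section~\ref{sec:setting} states the assumptions and Section~\ref{sec:loc} introduces the cutting plane method. Sections~\ref{sec:smooth} and~\ref{sec:nonsmooth} use it for smooth and non smooth losses. Section~\ref{sec:appli} turns to heavy-tailed and corrupted data. Proofs are gathered in the Appendix.

\section{Setting, Notation and Assumptions}\label{sec:setting}

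We minimize the risk $\cL(\theta)=\E[\ell(\langle\theta,X\rangle,Y)]$ over a closed convex set $\Theta\subseteq\R^d$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

The coordinates are partitioned into $p$ groups. We write $\theta_j$ for the $j$-th block of $\theta$, $|\theta_j|$ for its Euclidean norm, and $\|\theta\|=\sum_j|\theta_j|$. Vanilla sparsity is the case of singleton groups, where $\|\cdot\|=\|\cdot\|_1$. Fix an integer $1\le s\le p$. For a vector $v$ and a matrix $Q\succeq0$ with diagonal blocks $Q_{jj}$, let
\[
\|v\|_{(s)}^2=\max_{|S|=s}\sum_{j\in S}|v_j|^2,\qquad \tr_s(Q)=\max_{|S|=s}\sum_{j\in S}\tr(Q_{jj}).
\]
The map $\tr_s$ is subadditive and $\tr_s(vv^\top)=\|v\|_{(s)}^2$. Our stages take place on the domains
\[
D(c,r)=\big\{\theta\in\Theta:\ \|\theta-c\|_2\le r,\ \|\theta-c\|\le\sqrt{2s}\,r\big\}.
\]
If $h$ is the difference of two points of $D(c,r)$, separating the $s$ largest blocks of $v$ from the others gives
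\begin{equation}\label{eq:holder}
|\langle v,h\rangle|\le\sum_j|v_j||h_j|\le\|v\|_{(s)}\big(\|h\|_2+\|h\|/\sqrt s\big)\le5r\|v\|_{(s)}.
\end{equation}

\begin{assumption}\label{asm:base}
The loss is convex in its first argument, with (sub)derivative $\ell'$. The matrix $\Sigma=\E XX^\top$ exists, and so do $\cL(\theta)$ and $g(\theta)=\E[\ell'(\langle\theta,X\rangle,Y)X]$ for all $\theta\in\R^d$. The risk has a minimizer $\ts$ over $\Theta$ with at most $s$ nonzero blocks. We are given $s$, $\theta^{(0)}$ and $r_0>0$ such that $\ts\in D(\theta^{(0)},r_0)$.
\end{assumption}

If $\|\theta^{(0)}-\ts\|\le R$, as in~\cite{mg}, one can take $r_0=R$.

\begin{assumption}\label{asm:oracle}
A call at $\theta\in\Theta$ returns a vector $\wh g(\theta)$ with $\|\wh g(\theta)-g(\theta)\|_{(s)}\le\eps$, where $\eps$ is known.
\end{assumption}

The errors may depend on the past in any way, and values of $\cL$ are not available. An estimator whose error is at most $\bar\epsilon$ on each block satisfies Assumption~\ref{asm:oracle} with $\eps=\sqrt s\,\bar\epsilon$. Finally, $\sparse_s(\theta)$ keeps the $s$ blocks of $\theta$ with the largest norms and sets the others to zero.

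\section{Localization with Gaussian Centers}\label{sec:loc}

The center of gravity method measures progress by volume, which makes its cost proportional to $d$. We use a Gaussian measure instead. Its location is governed by an entropy, and its variance is raised only in the groups which the method has visited.

Fix a nonempty domain $D=D(c,r)$ and a budget of $N\ge100$ cuts. In this section and its proofs, set
\[
R=\sqrt{2s}\,r,\qquad \rho=R/p,\qquad \bar\rho=R/s,\qquad \beta=\frac{N}{200R\log(1+p)}.
\]
Let $\psi(t)=(t+\rho)\log(1+t/\rho)-t+t^2/(2\bar\rho)$, and define
\[
\omega(z)=\beta\sum_j\psi(|z_j-c_j|),\qquad
\omega^*(y)=\max_{z\in D}\{\langle y,z\rangle-\omega(z)\},\qquad
q_j(z)=\sqrt{\rho+\min(|z_j-c_j|,\bar\rho)}.
\]
On $D$ we have $0\le\omega\le\beta R(\log(1+p)+1/4)\le N/100$. Since $\omega$ is strongly convex, $\omega^*$ is differentiable and $\nabla\omega^*(y)\in D$ is the maximizer in its definition.

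A \emph{state} is a pair $(\cK,W)$, where $\cK$ is a bounded polytope and $W$ is a diagonal matrix equal to $w_jI$ on group $j$, with $w_j>0$. The state is \emph{admissible} if the interior of $\cK$ meets $D$. Writing $\phi_W$ for the density of $\mathcal N(0,W)$, let
\[
P(m,y)=\int_{\cK}e^{-\langle y,x\rangle}\phi_W(x-m)\,dx,
\]
and let $\mu_{m,y}$ be the probability measure on $\cK$ proportional to the integrand. The \emph{potential} of the state is
\begin{equation}\label{eq:potential}
\Psi=\max_{y\in\R^d}\ \min_{m\in\R^d}\ \big\{-\log P(m,y)-\omega^*(y)\big\}.
\end{equation}

\begin{lemma}\label{lem:center}
For an admissible state, $\Psi\ge0$ and the maximum in~\eqref{eq:potential} is attained at some $y$. The point $z=\nabla\omega^*(y)\in D$ does not depend on the choice of $y$. It maximizes $P(\cdot,y)$ and it is the mean of $\mu_{z,y}$.
\end{lemma}

We call $z$ the \emph{center} of the state.

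\paragraph{Algorithm: Gaussian Localization (GL)}
\begin{itemize}
\item \textit{Initialization}: Domain $D$, budget $N$ and tolerance $0<\xi\le\rho$. Set $w_j=\rho/\beta$ for all $j$. Let $\cK$ be the cube with center $c$ and half side $r+4\sqrt{d\bar\rho/\beta}$.
\item \textit{Proposal}: Find $\wh z\in D$ within Euclidean distance $\xi$ of the center (any $\wh z\in D$ if the state is not admissible). If $\beta w_j<2q_j(\wh z)^2$ for some $j$, double that $w_j$ and repeat this step. Otherwise propose $\wh z$.
\item \textit{Cut}: Receive a set $\{\theta:\langle a,\theta-\wh z\rangle\le-\iota\}$ with $\iota>0$ and $\iota\ge\xi\|a\|_2$. Intersect $\cK$ with it and make a new proposal.
\end{itemize}

Since $q_j^2\le2\bar\rho$, we always have $\beta w_j\le8\bar\rho$. Hence there are at most $p\log_2(8p)$ doublings in total. The next statement is the core of the paper. It says that $N$ cuts cannot all spare a large ellipsoid, even if that ellipsoid is very thin in a few directions.

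\begin{proposition}\label{prop:loc}
Let $b=C_0r^2\log^4(dN)/N^2$ for a suitable absolute constant $C_0$. Consider a run of GL with $N$ cuts. Let $Q_1,Q_2\succeq0$ be matrices such that $Q_2$ has rank at most $M$ and
\begin{equation}\label{eq:cond}
b\,\tr_s(Q_1)\le\frac1{15},\qquad M\log\big(1+bN\tr_s(Q_2)\big)\le\frac N{12}.
\end{equation}
Then there is no $u\in D$ such that every cut contains $u+\{h:h^\top(Q_1+Q_2)h\le1\}$.
\end{proposition}

The matrices are not inputs of GL, and they may depend on the whole run. This is what allows us to handle an unknown covariance and adversarial errors together.

With exact centers, GL is deterministic. It also has an efficient randomized implementation. We count real arithmetic operations and Euclidean projections onto $D$.

\begin{proposition}\label{prop:time}
Suppose that a state of GL is such that $\cK$ contains a Euclidean ball of known radius $\zeta$, centered at some point of $D$. With probability $1-\delta$, a point of $D$ within distance $\xi$ of the center can be computed in time polynomial in $d$, $N$, $r/\zeta$, $r/\xi$ and $\log(1/\delta)$.
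\end{proposition}

\section{The Smooth Case with Anchored Cuts}\label{sec:smooth}

\begin{assumption}\label{asm:smooth}
The map $\ell'(\cdot,y)$ is $\gamma$-Lipschitz for every $y$. We know numbers $L_s\ge\gamma\tr_s(\Sigma)$ and $G_\star\ge\|g(\ts)\|_{(s)}$, with $L_s>0$.
\end{assumption}

\begin{assumption}\label{asm:growth}
For a known $\kappa>0$ and all $\theta\in\Theta$, we have $\cL(\theta)-\cL(\ts)\ge\kappa\|\theta-\ts\|_2^2$.
\end{assumption}

For vanilla sparsity, $L_s=sL$ is valid. Here $L=\gamma\max_j\E X_j^2$ is the smoothness constant which the assumptions of~\cite{mg} provide. It is exact for least squares, although a particular risk may have a smaller one. The number $G_\star$ can be taken to be $0$ when $\ts$ is an unconstrained minimizer, and we then read $G_\star/\eps$ as $0$. Otherwise we take $\eps>0$. Let
\[
\Lambda=\log\big(3d+L_s/\kappa+G_\star/\eps\big).
\]

The following routine maintains a current solution $x$, the \emph{anchor}, and explores a short segment from $x$ towards the proposal of GL. It either certifies a decrease of the risk or produces a cut.

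\paragraph{Algorithm: Anchored Round}
\begin{itemize}
\item \textit{Initialization}: Domain $D=D(c,r)$, anchor $x\in D$ and level $\Delta>0$. Set $\iota=\Delta/10$, $A=L_sr^2/\Delta$, $G=G_\star+5L_sr$ and
\[
M=\big\lceil C_1(A^{1/3}\Lambda^{2/3}+\Lambda^3)\big\rceil,\qquad N=\lceil C_1\Lambda M\rceil,\qquad \alpha=20/M.
\]
Let $J$ be the least positive integer with $5Gr2^{-J}\le\iota$. Start GL on $D$ with budget $N$ and tolerance $\xi=\min\{\rho,\iota/(\sqrt p\,(G+\eps))\}$.
\item Repeat until $M$ moves or $N$ cuts have been made:
\begin{itemize}
\item With $\wh z$ the current proposal, compute $U=\sum_{i=1}^J2^{-i}\big\langle\wh g\big(x+2^{-i}\alpha(\wh z-x)\big),\wh z-x\big\rangle$.
\item \textit{Move}: if $U\le-3\iota$, replace $x$ by $x+\frac\alpha2(\wh z-x)$.
\item \textit{Cut}: otherwise, let $v=x+\alpha(\wh z-x)$ and give GL the cut $\{\theta:\langle\wh g(v),\theta-\wh z\rangle\le-\iota\}$.
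\end{itemize}
\item \textit{Output}: The last anchor.
\end{itemize}

\begin{proposition}\label{prop:round}
Grant Assumptions~\ref{asm:base}--\ref{asm:growth} and let $C_1$ be a large enough absolute constant. Suppose that $\ts\in D$, that $\Delta\ge\max(50\eps r,\kappa r^2/12)$, and that the initial anchor has excess risk at most $2\Delta$. Then the output has excess risk at most $\Delta$, and the round makes at most $C(A^{1/3}\Lambda^3+\Lambda^5)$ calls.
\end{proposition}

To see where the exponent comes from, ignore logarithms. Proposition~\ref{prop:loc} contributes a factor $N^{-2}$. Contracting the domain towards the anchor multiplies the curvature by $\alpha\approx1/N$. Each anchor makes the spared ellipsoid thin in only one more direction, which is what $Q_2$ accounts for.

\paragraph{Algorithm: Multistage Gaussian Localization (MGL)}
\begin{itemize}
\item \textit{Initialization}: $\theta^{(0)}$, $r_0$, number of stages $K$, and $r_\star=150\eps/\kappa$.
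\item For $k=1,\dots,K$:
\begin{itemize}
\item Set $D_k=D(\theta^{(k-1)},r_{k-1})$, $r_k=(r_{k-1}+r_\star)/2$ and $\Delta_k=\kappa r_k^2/3$.
\item Let $I\ge0$ be the least integer with $2^{I+1}\Delta_k\ge5(G_\star+5L_sr_{k-1})r_{k-1}$.
\item From any anchor in $D_k$, run successive rounds on $D_k$ at levels $2^I\Delta_k,\dots,2\Delta_k,\Delta_k$, each starting from the output of the previous one.
\item Call the last output $\wt\theta^{(k)}$ and set $\theta^{(k)}=\sparse_s(\wt\theta^{(k)})$.
\end{itemize}
\item \textit{Output}: $\theta^{(K)}$.
\end{itemize}

\begin{theorem}\label{thm:smooth}
Grant Assumptions~\ref{asm:base}--\ref{asm:growth}. After $K\ge1$ stages of MGL,
\[
\frac{\|\theta^{(K)}-\ts\|}{\sqrt{2s}}\le\|\theta^{(K)}-\ts\|_2\le r_K\le2^{-K}r_0+\frac{150\,\eps}{\kappa},
\qquad \cL(\wt\theta^{(K)})-\cL(\ts)\le\frac{\kappa r_K^2}{3}.
\]
The total number of gradient calls is at most
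\[
CK\Big(\Big(\frac{L_s}{\kappa}\Big)^{1/3}\Lambda^3+\Lambda^6\Big).
\]
A randomized implementation meets these guarantees with probability $1-\delta$, in time polynomial in $d$, $K$, $L_s/\kappa$, $G_\star/\eps$ and $\log(1/\delta)$.
\end{theorem}

The term $\eps/\kappa$ is unavoidable. Indeed, let $v$ be $s$-sparse with $\|v\|_2=\eps/(2\kappa)$. The answer $\wh g(\theta)=2\kappa\theta$ is valid for both least squares risks $\kappa\|\theta\pm v\|_2^2$, whose minimizers are $\eps/\kappa$ apart.

The cost of a stage is also sharp. With $\eps=0$ and an unconstrained minimizer, one stage of MGL reaches the error $r_0/2$, which is the task considered below.

\begin{theorem}\label{thm:lower}
Consider vanilla sparsity with $\Theta=\R^d$ and $\theta^{(0)}=0$. Let $L\ge4\kappa$ and let $T$ be an integer with
\[
1\le T\le\min\Big\{\frac1{16}\Big(\frac{sL}{\kappa}\Big)^{1/3},\ \frac s6\Big\}.
\]
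For every deterministic method making $T$ calls to the exact values and gradients of $\cL$, there is a least squares problem with $\max_j\E X_j^2\le L$, satisfying Assumptions~\ref{asm:base} and~\ref{asm:growth}, on which its output $\wh\theta$ has $\|\wh\theta-\ts\|_2>r_0/2$.
\end{theorem}

\section{The Non Smooth Case with Averaged Cuts}\label{sec:nonsmooth}

We now drop Assumptions~\ref{asm:smooth} and~\ref{asm:growth}, and use the pseudo-linear growth condition of~\cite{mg}.

\begin{assumption}\label{asm:nonsmooth}
We know $B_s,\kappa,\lambda>0$ such that, for all $\theta\in\Theta$,
\[
\E\big[\ell'(\langle\theta,X\rangle,Y)^2\big]\tr_s(\Sigma)\le B_s^2,
\qquad
\cL(\theta)-\cL(\ts)\ge\frac{\kappa\|\theta-\ts\|_2^2}{\lambda+\|\theta-\ts\|_2}.
\]
\end{assumption}

\paragraph{Algorithm: Multistage Averaged Localization (MAL)}
\begin{itemize}
\item \textit{Initialization}: $\theta^{(0)}$, $r_0$, $K$ and $r_\star=150\lambda\eps/\kappa$. Set $\Lambda'=\log(3d+B_s/\eps)$ and $N=\lceil C_1(\Lambda'^2B_s/\eps+\Lambda'^4)\rceil$.
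\item For $k=1,\dots,K$:
\begin{itemize}
\item Set $D_k=D(\theta^{(k-1)},r_{k-1})$, $r_k=(r_{k-1}+r_\star)/2$ and $\iota=5\eps r_{k-1}$.
\item Run GL on $D_k$ for $N$ cuts with tolerance $\min\{\rho,\iota/(\sqrt p\,(B_s+\eps))\}$. Answer the proposal $\wh z_t$ with the cut $\{\theta:\langle\wh g_t,\theta-\wh z_t\rangle\le-\iota\}$, where $\wh g_t=\wh g(\wh z_t)$.
\item Find a probability vector $\pi$ minimizing $\max_{u\in D_k}\sum_t\pi_t\langle\wh g_t,\wh z_t-u\rangle$ within $\iota$.
\item Set $\wt\theta^{(k)}=\sum_t\pi_t\wh z_t$ and $\theta^{(k)}=\sparse_s(\wt\theta^{(k)})$.
\end{itemize}
\item \textit{Output}: $\theta^{(K)}$.
\end{itemize}

\begin{theorem}\label{thm:nonsmooth}
Grant Assumptions~\ref{asm:base}, \ref{asm:oracle} and~\ref{asm:nonsmooth} with $0<\eps\le\kappa/200$, and let $C_1$ be a large enough absolute constant. For every $k\ge1$,
\[
\|\theta^{(k)}-\ts\|_2\le r_k\le2^{-k}r_0+\frac{150\lambda\eps}{\kappa},\qquad
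\cL(\wt\theta^{(k)})-\cL(\ts)\le25\,\eps\, r_{k-1}.
\]
Each stage makes $N\le C(\Lambda'^2B_s/\eps+\Lambda'^4)$ calls. A randomized implementation meets these guarantees with probability $1-\delta$, in time polynomial in $d$, $K$, $B_s/\eps$ and $\log(1/\delta)$.
\end{theorem}

For instance, take the hinge or absolute loss, vanilla sparsity and $\E X_j^2\le1$. Then $B_s=\sqrt s$ and $\eps=\sqrt s\,\bar\epsilon$ are valid, so a stage costs $\wt O(1/\bar\epsilon)$ calls. A stage of dual averaging in~\cite[Theorem 2]{mg} costs more than $1/\bar\epsilon^2$, for the same accuracy up to constants.

\section{Application to Heavy-Tailed and Corrupted Data}\label{sec:appli}

Corollary~1 of~\cite{mg} spends a fresh batch of $n/T$ samples on each of its $T$ iterations, so that $\bar\epsilon$ is at least of order $\sqrt{T/n}$. Its first stage has more than $LR/\bar\epsilon$ iterations. As stated, its bound therefore decays no faster than $n^{-1/3}$. Theorem~\ref{thm:smooth} already reduces the loss from splitting, since $T$ only grows logarithmically with the accuracy. We now remove the splitting altogether, for vanilla sparsity and a smooth loss.

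We observe $n$ independent copies of $(X,Y)$, of which an adversary who sees the whole sample has replaced at most $\eta n$. Suppose that $\Theta$ lies in the $\ell_1$ ball with center $\theta^{(0)}$ and radius $R$, and that we know $\sigma,\varsigma>0$ with
\[
\max_j\E\big[\ell'(\langle\theta^{(0)},X\rangle,Y)^2X_j^2\big]\le\sigma^2,\qquad \max_j\E X_j^4\le\varsigma^2.
\]
For $0<\delta<1$, let
\[
a_1=\sqrt{\eta+\frac{\log(ed/(s\delta))}{n}},\qquad a_2=\sqrt{\eta+\frac{\log(ed/\delta)}{n}}.
\]
Write $\clip_t$ for the projection onto $[-t,t]$. Let $\wt X_{ij}=\clip_\tau(X_{ij})$ with $\tau^2=\varsigma/a_2$, and let $f_i(t)=\ell'(\langle\theta^{(0)},X_i\rangle+t,Y_i)$. Our estimator, which costs $O(nd)$ operations, is
\begin{equation}\label{eq:estimator}
\wh g_j(\theta^{(0)}+h)=\frac1n\sum_{i=1}^n\clip_{\sigma/a_1}\big(f_i(0)X_{ij}\big)
+\frac1n\sum_{i=1}^n\big(f_i(\langle h,\wt X_i\rangle)-f_i(0)\big)\wt X_{ij}.
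\end{equation}

\begin{lemma}\label{lem:uniform}
Grant Assumptions~\ref{asm:base} and~\ref{asm:smooth}. With probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta}\|\wh g(\theta)-g(\theta)\|_{(s)}\le C\sqrt s\,(\sigma a_1+\gamma\varsigma Ra_2).
\]
\end{lemma}

\begin{corollary}\label{cor:stat}
Grant also Assumption~\ref{asm:growth}. Run MGL with the estimator~\eqref{eq:estimator}, $r_0=R$, $G_\star=\sqrt s(\sigma+\gamma\varsigma R)$, and $\eps$ equal to the bound of Lemma~\ref{lem:uniform}. With probability at least $1-\delta$,
\[
\|\theta^{(K)}-\ts\|_2\le2^{-K}R+\frac{C\sqrt s}{\kappa}\bigg(\sigma\sqrt{\eta+\frac{\log(ed/(s\delta))}{n}}+\gamma\varsigma R\sqrt{\eta+\frac{\log(ed/\delta)}{n}}\bigg).
\]
The number of passes over the data is at most $CK((L_s/\kappa)^{1/3}\Lambda^3+\Lambda^6)$, with $\Lambda\le C\log(3dn+L_s/\kappa)$.
\end{corollary}

\begin{proof}
We have $\|g(\ts)\|_\infty\le\|g(\theta^{(0)})\|_\infty+\gamma\varsigma R\le\sigma+\gamma\varsigma R$. Thus $G_\star$ is valid, and $G_\star/\eps\le C\sqrt n$. Apply Theorem~\ref{thm:smooth} on the event of Lemma~\ref{lem:uniform}.
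\end{proof}

The quantity $\sigma+\gamma\varsigma R$ plays the role of $\sigma_{\max}$ in~\cite{mg}. It is the upper bound on $\sigma_{\max}$ given by the moment assumptions, and it can exceed $\sigma_{\max}$ for a particular distribution.

\section{Conclusion}

Up to logarithms, halving the error in sparse linear learning takes $(sL/\kappa)^{1/3}$ gradient estimates, and this remains true under adversarial errors until the unavoidable level $\eps/\kappa$ is reached. Several questions remain. We do not know whether this count can be attained with nearly linear work per call. Our lower bound does not cover randomized methods, the range $L/\kappa\gg s^2$, or non smooth losses. An extension to low-rank matrices would require matrix-valued weights in GL.

\appendix
\section{Proofs}

We use three classical facts.
\begin{itemize}
\item[(F1)] The convolution of two integrable log-concave functions is log-concave~\cite{prekopa}.
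\item[(F2)] Under a log-concave density, a closed halfspace containing the mean has probability at least $1/e$~\cite[Lemma 5.12]{lv}.
\item[(F3)] If $h$ is a centered Gaussian vector, then $\Proba(\forall i:|\langle a_i,h\rangle|\le1)\ge\prod_i\Proba(|\langle a_i,h\rangle|\le1)$~\cite{sidak}.
\end{itemize}

\subsection{Proofs for Section~\ref{sec:loc}}

By translation we take $c=0$. Let $V(z',z)=\omega(z')-\omega(z)-\langle\nabla\omega(z),z'-z\rangle$. The Hessian of $\omega$ is block diagonal. With $t=|z_j|$, the eigenvalues of block $j$ are among $\beta\psi''(t)$ and $\beta\psi'(t)/t$. Both are at least $\beta/(t+\rho)+\beta/\bar\rho\ge\beta/q_j(z)^2$. On a segment, $q_j$ is largest at an endpoint. Since also $|q_j(z')^2-q_j(z)^2|\le|z'_j-z_j|$, we obtain
\begin{equation}\label{eq:bregman}
V(z',z)\ge\frac\beta2\sum_j\frac{|z'_j-z_j|^2}{\max(q_j(z),q_j(z'))^2}\ge\frac\beta2\sum_j\big(q_j(z')-q_j(z)\big)^2.
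\end{equation}
If $\bar x$ denotes the mean of $\mu_{m,y}$, differentiation under the integral gives
\begin{equation}\label{eq:derivatives}
\nabla_y\log P=-\bar x,\qquad \nabla_m\log P=W^{-1}(\bar x-m),\qquad -\nabla_m^2\log P\preceq W^{-1}.
\end{equation}
Moreover, $\log P$ is convex in $y$ by H\"older's inequality, and concave in $m$ by (F1).

\subsubsection{Proof of Lemma~\ref{lem:center}}

For fixed $y$, the function $P(\cdot,y)$ is positive, log-concave, real analytic, and vanishes at infinity. It has a unique maximizer $m(y)$, because otherwise it would be constant on a segment and hence on a line. By~\eqref{eq:derivatives}, $m(y)$ is the mean of $\mu_{m(y),y}$, so it lies in the compact set $\cK$. By Danskin's theorem, $F(y)=\max_m\log P(m,y)$ is convex and differentiable, with $\nabla F(y)=-m(y)$. We have $\Psi=\sup_y\{-F(y)-\omega^*(y)\}$, and the choice $y=0$ shows that $\Psi\ge0$.

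For any $u\in D$, the bounds $F(y)\ge\log P(u,y)$ and $\omega^*(y)\ge\langle y,u\rangle-\omega(u)$ give
\begin{equation}\label{eq:comparator}
-F(y)-\omega^*(y)\le\omega(u)-\log\int_{\cK-u}e^{-\langle y,h\rangle}\phi_W(h)\,dh.
\end{equation}
By admissibility, we can choose $u\in D$ and $\zeta>0$ such that $\cK-u$ contains the Euclidean ball $B(0,\zeta)$. Let $\pi_0>0$ be the least $\mathcal N(0,W)$-measure of a ball of radius $\zeta/4$ inside $B(0,\zeta)$. Restricting the integral to the one centered at $-\frac34\zeta y/\|y\|_2$ yields
\begin{equation}\label{eq:coercive}
-F(y)-\omega^*(y)\le N/100+\log(1/\pi_0)-\zeta\|y\|_2/2.
\end{equation}
Thus a maximizer $y$ exists, and it satisfies $m(y)=\nabla\omega^*(y)=z$.

Finally, $\omega$ is $(\beta/\bar\rho)$-strongly convex, so $\nabla\omega^*$ is $(\bar\rho/\beta)$-Lipschitz. Using $\nabla F(y)=-z$, we find for every $y'$ that
\begin{equation}\label{eq:stability}
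\Psi+F(y')+\omega^*(y')\ge\omega^*(y')-\omega^*(y)-\langle z,y'-y\rangle\ge\frac{\beta}{2\bar\rho}\|\nabla\omega^*(y')-z\|_2^2.
\end{equation}
The left side vanishes when $y'$ is a maximizer, which proves that $z$ is unique.\qed

\subsubsection{Proof of Proposition~\ref{prop:loc}}

The main step is to show that doubling a weight never decreases the potential, while a cut increases it by a constant.

\begin{lemma}\label{lem:progress}
Let $(\cK,W)$ and $(\cK',W')$ be admissible states with $\cK'\subseteq\cK$ and $W'\succeq W$. Denote their centers by $z,z'$ and their potentials by $\Psi,\Psi'$.
\begin{enumerate}
\item[(a)] We have $\Psi'-\Psi\ge V(z',z)$.
\item[(b)] Suppose that $\cK'\subseteq\{x:\langle a,x-z\rangle\le0\}$ for some $a\ne0$, and that $\beta w'_j\ge\max(q_j(z),q_j(z'))^2$ for all $j$. Then $\Psi'-\Psi\ge1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y,y'$ be maximizers in~\eqref{eq:potential} for the two states, and let $P,P'$ be their integrals. Define
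\[
\chi(m)=\log P(z,y)-\log P'(m,y),\qquad \wt P(m)=\int_{\cK'}e^{-\langle y,x\rangle}\phi_W(x-m)\,dx.
\]
For all $m$ we have $\wt P(m)\le P(m,y)\le P(z,y)$. Also $P'(m,y)=\E\wt P(m+Z)$ with $Z\sim\mathcal N(0,W'-W)$. Hence $\chi\ge0$ everywhere.

The convex function $\log P'(z',\cdot)$ has gradient $-z'$ at $y'$, and $\omega^*(y')=\langle y',z'\rangle-\omega(z')$. Therefore
\[
\Psi'=-\log P'(z',y')-\omega^*(y')\ge-\log P'(z',y)-\langle y,z'\rangle+\omega(z').
\]
On the other hand, $\Psi=-\log P(z,y)-\langle y,z\rangle+\omega(z)$. Since $z$ maximizes $\langle y,\cdot\rangle-\omega$ over $D$, we have $\langle y-\nabla\omega(z),z'-z\rangle\le0$. Subtracting gives
\begin{equation}\label{eq:gain}
\Psi'-\Psi\ge\chi(z')+V(z',z),
\end{equation}
which proves (a).

For (b), recall that $z$ is the mean of the log-concave measure $\mu_{z,y}$. By (F2), $\wt P(z)\le(1-1/e)P(z,y)$. Since $\wt P$ is log-concave, one of $\wt P(z+Z)$ and $\wt P(z-Z)$ is at most $\wt P(z)$. The other is at most $P(z,y)$. By symmetry of $Z$,
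\[
P'(z,y)\le\Big(1-\frac1{2e}\Big)P(z,y),\qquad\text{so}\qquad\chi(z)\ge\frac15.
\]
By~\eqref{eq:derivatives}, $\nabla^2\chi\preceq W'^{-1}$. Using $\chi\ge0$, then this bound, and then~\eqref{eq:bregman} with the hypothesis on $W'$, we get
\[
\frac15\le\chi(z)+\chi(2z'-z)\le2\chi(z')+(z-z')^\top W'^{-1}(z-z')\le2\chi(z')+2V(z',z).
\]
Together with~\eqref{eq:gain}, this proves (b).
\end{proof}

We now prove the proposition. Let $Q=Q_1+Q_2$, and suppose that every cut contains $u+\{h:h^\top Qh\le1\}$ for some $u\in D$. Then $u$ is interior to every polytope of the run, so all states are admissible. We continue the run until the proposal which follows the last cut. Number the states $0,\dots,S$, each cut or doubling creating a new one, so that $S\le N+p\log_2(8p)$. Let $z^i$ and $\Psi_i$ be their centers and potentials. Write $(\cK,W)$ for the last state and $\Psi=\Psi_S$.

\emph{Step 1: the potential is large.} If $\wh z$ approximates a center $z$, then $q_j(\wh z)^2$ and $q_j(z)^2$ differ by at most $\xi\le\rho$. They are both at least $\rho$, so they are within a factor $2$ of each other. Hence $\beta w_j\ge q_j(z)^2$ whenever a proposal is made. A cut is contained in $\{x:\langle a,x-z\rangle\le0\}$ because $\iota\ge\xi\|a\|_2$, and $a\ne0$ because the cut is nonempty. As the weights never decrease, Lemma~\ref{lem:progress}(b) applies to the states of any two consecutive proposals. Thus
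\begin{equation}\label{eq:large}
\Psi\ge N/10\ge\beta R.
\end{equation}

\emph{Step 2: the weights are small.} We use the dyadic argument of the Rademacher--Menshov inequality. Let $q^i=(q_j(z^i))_{j}\in\R^p$. By Lemma~\ref{lem:progress}(a) and~\eqref{eq:bregman},
\[
\|q^{i'}-q^i\|_2^2\le\frac2\beta(\Psi_{i'}-\Psi_i)\qquad\text{for all }i<i'.
\]
Let $J_0=\lceil\log_2(S+1)\rceil$. Each interval $[0,i]$ splits into dyadic intervals $[k2^l,(k+1)2^l]\subseteq[0,S]$ with distinct levels $0\le l<J_0$. By the Cauchy--Schwarz inequality,
\[
\sum_j\max_i(q^i_j-q^0_j)^2\le J_0\sum_{l<J_0}\ \sum_{k:(k+1)2^l\le S}\big\|q^{(k+1)2^l}-q^{k2^l}\big\|_2^2\le\frac{2J_0^2\Psi}{\beta},
\]
where the potentials telescope at each level and $\Psi_0\ge0$. Also $\|q^0\|_2^2\le p\rho+R=2R$.

Just after a doubling, $\beta w_j<4q_j(\wh z)^2\le8q_j(z)^2$, where $z$ is the center before the doubling. Therefore the final weights satisfy $\beta w_j\le8\max_i(q_j^i)^2$. With~\eqref{eq:large}, we deduce
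\[
\sum_jw_j\le\frac8\beta\Big(4R+\frac{4J_0^2\Psi}{\beta}\Big)\le\frac{64J_0^2\Psi}{\beta^2},
\qquad \max_jw_j\le\frac{8R}{s\beta}\le\frac{8\Psi}{s\beta^2}.
\]
For any $Q'\succeq0$, separating the $s$ diagonal blocks of largest trace from the others gives
\begin{equation}\label{eq:trace}
\tr(WQ')\le\Big(\max_jw_j+\frac1s\sum_jw_j\Big)\tr_s(Q')\le\frac{72J_0^2\Psi}{s\beta^2}\tr_s(Q')\le b\,\Psi\tr_s(Q').
\end{equation}
The last inequality fixes $C_0$, since $J_0\le C\log(dN)$ and $1/(s\beta^2)=8\cdot10^4\,r^2\log^2(1+p)/N^2$.

\emph{Step 3: the potential is small.} Write cut $t$ as $\{x:\langle a_t,x-u\rangle\le1\}$. It contains the ellipsoid, so $a_ta_t^\top\preceq Q$. The symmetric set
\[
\cC=\big\{h:\ \|h\|_\infty\le4\sqrt{d\bar\rho/\beta},\ \ |\langle a_t,h\rangle|\le1\text{ for }t=1,\dots,N\big\}
\]
lies in $\cK-u$. By symmetry, $\int_{\cC}e^{-\langle y,h\rangle}\phi_W(h)\,dh\ge\int_{\cC}\phi_W$. So~\eqref{eq:comparator} gives $\Psi\le N/100-\log\int_{\cC}\phi_W$.

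Let $\Gamma=(W^{-1}+9Q)^{-1}$. Pointwise, $\phi_W\ge\det(I+9WQ)^{-1/2}\phi_\Gamma$. Under $\mathcal N(0,\Gamma)$, the variable $\langle a_t,h\rangle$ has variance at most $1/9$, so $|\langle a_t,h\rangle|\le1$ with probability at least $e^{-0.003}$. Each coordinate of $h$ has variance at most $8\bar\rho/\beta$, so by Chebyshev's inequality it meets its constraint with probability at least $1-1/(2d)$. By (F3), $\int_{\cC}\phi_\Gamma\ge e^{-0.003N}/2$.

For $A_1,A_2\succeq0$, we have
\[
\log\det(I+A_1+A_2)\le\log\det(I+A_1)+\log\det(I+A_2)\le\tr A_1+\operatorname{rank}(A_2)\log(1+\tr A_2).
\]
Applying this to $A_i=9W^{1/2}Q_iW^{1/2}$ and using~\eqref{eq:trace}, we arrive at
\[
\Psi\le(0.013N+\log2)+\frac92\,b\,\Psi\tr_s(Q_1)+\frac M2\log\big(1+9b\,\Psi\tr_s(Q_2)\big).
\]
The first term is at most $0.02N\le0.2\Psi$. By~\eqref{eq:cond}, the second is at most $0.3\Psi$. For the third, we use $\log(1+xt)\le x\log(1+t)$ with $x=10\Psi/N\ge1$ and $t=bN\tr_s(Q_2)$. With~\eqref{eq:cond}, this bounds it by $5\Psi/12$. Hence $\Psi\le0.92\Psi$, which contradicts~\eqref{eq:large}.\qed

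\subsubsection{Proof of Proposition~\ref{prop:time}}

Rescale so that $r=1$. Below, ``polynomial'' refers to the parameters in the statement. The numbers $\beta^{\pm1}$, $\rho^{\pm1}$, $w_j^{\pm1}$ and $\log(1/\pi_0)$, and the diameter of the initial cube $\cK_0$, are polynomially bounded. By~\eqref{eq:coercive} and $\Psi\ge0$, the maximizers $y$ lie in a ball $\mathcal Y$ of known polynomial radius. The minimizers $m(y)$ lie in $\cK_0$. So~\eqref{eq:potential} is a convex-concave saddle point problem on $\cK_0\times\mathcal Y$. By~\eqref{eq:derivatives}, its partial gradients are $W^{-1}(m-\bar x)$ and $\bar x-\nabla\omega^*(y)$, and they are polynomially bounded.

Both can be computed to any inverse polynomial accuracy. For $\nabla\omega^*(y)$, use projected gradient descent, as $\omega$ has polynomial condition number. For $\bar x$, average samples from $\mu_{m,y}$. This measure is log-concave, its log-density has a polynomial Lipschitz constant on $\cK$, and $\cK$ is a polytope with polynomial ratio of outer to inner radius, for which an inscribed ball is found by linear programming. Such a measure can be sampled within inverse polynomial total variation distance in polynomial time~\cite{lv}. Taking medians of independent repetitions makes the cost logarithmic in the failure probability.

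Averaged projected gradient descent-ascent with these gradients reaches any inverse polynomial duality gap in polynomially many steps. A gap of $\beta\xi^2/(8\bar\rho)$ gives a point $y'$ with $\|\nabla\omega^*(y')-z\|_2\le\xi/2$, by~\eqref{eq:stability}. We return a point of $D$ within $\xi/2$ of $\nabla\omega^*(y')$.\qed

\subsection{Proofs for Section~\ref{sec:smooth}}

Let $H=\gamma\Sigma$. Assumption~\ref{asm:smooth} and the Cauchy--Schwarz inequality give, for all $\theta,h,v\in\R^d$,
\begin{equation}\label{eq:smooth}
\cL(\theta+h)\le\cL(\theta)+\langle g(\theta),h\rangle+\tfrac12h^\top Hh,\qquad
\langle g(\theta+h)-g(\theta),v\rangle\le\sqrt{h^\top Hh}\sqrt{v^\top Hv}.
\end{equation}
If $v$ is a unit vector supported on $s$ groups, then $v^\top Hv\le L_s$. If $h$ is a difference of points of $D=D(c,r)$, then $\sqrt{h^\top Hh}\le\sum_j|h_j|\sqrt{\tr H_{jj}}\le5r\sqrt{L_s}$ by~\eqref{eq:holder}. Hence, when $\ts\in D$,
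\begin{equation}\label{eq:G}
\sup_{\theta\in D}\|g(\theta)\|_{(s)}\le G_\star+5L_sr=G.
\end{equation}

\subsubsection{Proof of Proposition~\ref{prop:round}}

For $C_1\ge20$ we have $\alpha\le1$, so all calls are made in $D$. By~\eqref{eq:G}, $\|\wh g(v)\|_2\le\sqrt p\,(G+\eps)$, so the cuts meet the requirement of GL. By~\eqref{eq:holder} and $\Delta\ge50\eps r$, every gradient error $e$ satisfies
\begin{equation}\label{eq:noise}
|\langle e,\theta-\theta'\rangle|\le5\eps r\le\iota\qquad\text{for all }\theta,\theta'\in D.
\end{equation}

\emph{The test.} Let $f(t)=\cL(x+t(\wh z-x))$ and $U_\infty=\sum_{i\ge1}2^{-i}f'(2^{-i}\alpha)$. Since $f'$ is nondecreasing, upper and lower Riemann sums on the points $2^{-i}\alpha$ give
\[
\frac{f(\alpha/2)-f(0)}{\alpha/2}\le U_\infty\le\frac{f(\alpha)-f(0)}{\alpha}.
\]
By~\eqref{eq:noise}, the bound $|f'|\le5Gr$ on $[0,1]$ and the choice of $J$, we have $|U-U_\infty|\le2\iota$. At a move, $U_\infty\le-\iota$, so the risk of the anchor decreases by at least $\alpha\iota/2=\Delta/M$. At a cut, $U_\infty\ge-5\iota$, so
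\begin{equation}\label{eq:nodecrease}
\cL(v)\ge\cL(x)-5\alpha\iota.
\end{equation}
If the round ends with $M$ moves, the excess risk of the output is at most $\Delta$. Suppose, for a contradiction, that it ends with $N$ cuts and an excess risk larger than $\Delta$. Then every anchor of the round has excess risk larger than $\Delta=10\iota$.

\emph{The cuts spare an ellipsoid.} Consider a cut with anchor $x$, and let $v_x=x+\alpha(\ts-x)$. By convexity, $\cL(v_x)\le\cL(x)-10\alpha\iota$. For any $h\in\R^d$, convexity at $v$ and~\eqref{eq:smooth} at $v_x$ give
\[
\cL(v)+\alpha\langle g(v),\ts+h-\wh z\rangle\le\cL(v_x+\alpha h)\le\cL(v_x)+\alpha\langle g(v_x),h\rangle+\frac{\alpha^2}2h^\top Hh.
\]
Let $e=\wh g(v)-g(v)$. Using~\eqref{eq:nodecrease} and~\eqref{eq:noise}, we obtain
\begin{equation}\label{eq:spared}
\langle\wh g(v),\ts+h-\wh z\rangle\le-4\iota+\langle g(v_x),h\rangle+\langle e,h\rangle+\frac\alpha2h^\top Hh.
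\end{equation}
Note that $g(v_x)$ depends only on the anchor. Let $e_1,\dots,e_N$ be the errors at the cuts, and define
\[
Q_1=\frac{\alpha}{2\iota}H+\frac1{\iota^2}\sum_{t=1}^Ne_te_t^\top,\qquad
Q_2=\frac1{\iota^2}\sum_xg(v_x)g(v_x)^\top,
\]
where the last sum runs over the at most $M$ anchors at which a cut was made. If $h^\top(Q_1+Q_2)h\le1$, each of the last three terms in~\eqref{eq:spared} is at most $\iota$. Thus $\ts+h$ belongs to every cut.

\emph{The parameters.} We have
\begin{equation}\label{eq:Qtraces}
\tr_s(Q_1)\le\frac1{r^2}\Big(\frac{100A}{M}+\frac N{25}\Big),\qquad \tr_s(Q_2)\le\frac{100MG^2}{\Delta^2}.
\end{equation}
Therefore~\eqref{eq:cond} follows from the three inequalities
\[
MN^2\ge3000\,C_0A\log^4(dN),\qquad N\ge2C_0\log^4(dN),\qquad N\ge12M\log\big(1+50M(Gr/\Delta)^2\big).
\]
The hypothesis on $\Delta$ gives $A\le12L_s/\kappa$ and $Gr/\Delta\le G_\star/(50\eps)+5A$. So both logarithms above are at most $C\Lambda\log C_1$, with $C$ independent of $C_1$. On the other hand,
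\[
MN^2\ge C_1^5A\Lambda^4,\qquad N\ge C_1^2\Lambda^4,\qquad N\ge C_1\Lambda M.
\]
The three inequalities thus hold for $C_1$ large enough, which contradicts Proposition~\ref{prop:loc}.

Finally, $J\le C\Lambda$, and the number of calls is at most $(M+N)(J+1)\le C(A^{1/3}\Lambda^3+\Lambda^5)$.\qed

\subsubsection{Proof of Theorem~\ref{thm:smooth}}

We first record a standard property of thresholding: for every $\theta\in\R^d$,
\begin{equation}\label{eq:threshold}
\|\sparse_s(\theta)-\ts\|_2^2\le3\|\theta-\ts\|_2^2.
\end{equation}
To see it, let $S$ be the set of kept groups, let $S^\star$ be a set of $s$ groups supporting $\ts$, and let $h=\theta-\ts$. Then $\|\theta_{S^\star\setminus S}\|_2\le\|\theta_{S\setminus S^\star}\|_2=\|h_{S\setminus S^\star}\|_2$. The left side of~\eqref{eq:threshold} is therefore
\[
\|h_S\|_2^2+\|\ts_{S^\star\setminus S}\|_2^2\le\|h_S\|_2^2+2\|h_{S^\star\setminus S}\|_2^2+2\|h_{S\setminus S^\star}\|_2^2\le3\|h\|_2^2.
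\]

We show by induction that $\ts\in D_k$. For $k=1$ this is Assumption~\ref{asm:base}. Suppose that it holds for $k$. Since $r_k^2\ge r_{k-1}r_\star$ and $r_k\ge r_{k-1}/2$, we have $\Delta_k\ge\max(50\eps r_{k-1},\kappa r_{k-1}^2/12)$. By convexity, \eqref{eq:holder} and~\eqref{eq:G}, the first anchor has excess risk at most $2^{I+1}\Delta_k$. Applying Proposition~\ref{prop:round} to each round in turn gives $\cL(\wt\theta^{(k)})-\cL(\ts)\le\Delta_k$. By Assumption~\ref{asm:growth} and~\eqref{eq:threshold},
\[
\|\theta^{(k)}-\ts\|_2^2\le3\Delta_k/\kappa=r_k^2.
\]
The vector $\theta^{(k)}-\ts$ has at most $2s$ nonzero blocks, so $\|\theta^{(k)}-\ts\|\le\sqrt{2s}\,\|\theta^{(k)}-\ts\|_2$ and $\ts\in D_{k+1}$. The recursion for $r_k$ gives $r_K\le2^{-K}r_0+r_\star$.

A stage has $I+1\le C\Lambda$ rounds, and the round at level $2^i\Delta_k$ has $A\le12\cdot2^{-i}L_s/\kappa$. Summing the costs in Proposition~\ref{prop:round} gives the stated number of calls.

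It remains to describe the implementation. The accuracy of the centers was only used to reach a contradiction, in a run where every cut contains the ellipsoid. In such a run, every polytope contains the ball around $\ts$ of radius
\[
\min\big\{(p\tr_s(Q_1+Q_2))^{-1/2},\ 4\sqrt{d\bar\rho/\beta}\big\}.
\]
By~\eqref{eq:Qtraces}, this radius has a known lower bound $\zeta$ such that $r/\zeta$ is polynomial in the parameters of the theorem. The same is true of $r/\xi$. We run the procedure of Proposition~\ref{prop:time} with this $\zeta$, and return an arbitrary point of $D$ if it fails or exceeds its time bound. By a union bound over the polynomially many states, with probability $1-\delta$ it is accurate at every state which meets the hypothesis of Proposition~\ref{prop:time}. On this event the proof above is unchanged.\qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}

Let $k=2T$ and $a=r_0/\sqrt k$. We will choose orthonormal vectors $u_1,\dots,u_k$, supported on the first $s$ coordinates, with $\|u_i\|_\infty^2\le2/s$. Consider
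\[
\cL(\theta)=16\kappa k^2\Big[(\langle u_1,\theta\rangle-a)^2+\sum_{i=1}^{k-1}\langle u_{i+1}-u_i,\theta\rangle^2\Big]+\kappa\|\theta\|_2^2.
\]
This is a finite sum of squares of affine functions, so it equals $\frac12\E(\langle\theta,X\rangle-Y)^2$ for a finitely supported $(X,Y)$. Its Hessian is $\Sigma$, and
\[
\Sigma_{jj}\le128\kappa k^2\sum_iu_{ij}^2+2\kappa\le\frac{2048\kappa T^3}{s}+2\kappa\le L.
\]
Assumption~\ref{asm:growth} holds because $\Sigma\succeq2\kappa I$. The minimizer $\ts$ lies in the span of the $u_i$, so it is $s$-sparse. We have $\cL(\ts)\le\cL(a\sum_iu_i)=\kappa ka^2$. Hence $\|\ts\|_2\le r_0$, and the bracket is at most $a^2/(16k)$ at $\ts$. By the Cauchy--Schwarz inequality, $\langle u_i,\ts\rangle\ge3a/4$ for every $i$.

We choose the vectors during the run. When the method makes its call at $\theta_t$, pick $u_t$ orthogonal to $\theta_1,\dots,\theta_t$ and to $u_1,\dots,u_{t-1}$. All later vectors will also be orthogonal to $\theta_t$. The value and gradient at $\theta_t$ thus depend only on $u_1,\dots,u_t$, and the call can be answered. After the method outputs $\wh\theta$, pick $u_{T+1},\dots,u_{2T}$ in turn, orthogonal to all calls, to $\wh\theta$ and to the earlier vectors.

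Each choice is subject to at most $3T\le s/2$ linear constraints, which define a subspace $E\subseteq\R^s$ of dimension at least $s/2$. An extreme point of $E\cap[-1,1]^s$ has at least $s/2$ coordinates equal to $\pm1$. Once normalized, it satisfies $\|u\|_\infty^2\le2/s$, so every choice is possible. Finally,
\[
\|\wh\theta-\ts\|_2^2\ge\sum_{i>T}\langle u_i,\ts\rangle^2\ge\frac{9Ta^2}{16}=\frac{9r_0^2}{32}>\frac{r_0^2}{4}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}

Let $H=\sup_{\theta\in\Theta}\E[\ell'(\langle\theta,X\rangle,Y)^2]\,\Sigma$. By the Cauchy--Schwarz inequality, $g(\theta)g(\theta)^\top\preceq H$ on $\Theta$, and $\tr_s(H)\le B_s^2$. In particular $\|g(\theta)\|_{(s)}\le B_s$, so the cuts meet the requirement of GL.

Suppose that $\ts\in D_k$. Write $r=r_{k-1}$ and $e_t=\wh g_t-g(\wh z_t)$, and let
\[
Q_1=\frac1{\iota^2}\Big(H+\sum_{t=1}^Ne_te_t^\top\Big),\qquad Q_2=0.
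\]
Then $\tr_s(Q_1)\le(B_s^2/\eps^2+N)/(25r^2)$. Since $\log(dN)\le C\Lambda'\log C_1$, condition~\eqref{eq:cond} holds for $C_1$ large enough. If some $u\in D_k$ satisfied $\langle\wh g_t,u-\wh z_t\rangle\le-3\iota$ for all $t$, every cut would contain $u+\{h:h^\top Q_1h\le1\}$, because $\langle\wh g_t,h\rangle\le2\iota$ on this ellipsoid. Proposition~\ref{prop:loc} excludes this. By the minimax theorem,
\[
\min_\pi\max_{u\in D_k}\sum_t\pi_t\langle\wh g_t,\wh z_t-u\rangle=\max_{u\in D_k}\min_t\langle\wh g_t,\wh z_t-u\rangle\le3\iota.
\]
For the vector $\pi$ found by the algorithm, convexity and~\eqref{eq:holder} give
\[
\cL(\wt\theta^{(k)})-\cL(\ts)\le\sum_t\pi_t\langle g(\wh z_t),\wh z_t-\ts\rangle\le4\iota+5\eps r=25\eps r.
\]

Let $x=\|\wt\theta^{(k)}-\ts\|_2$. Assumption~\ref{asm:nonsmooth} yields $\kappa x^2/(\lambda+x)\le25\eps r$. If $x\le\lambda$, then $3x^2\le r_\star r\le r_k^2$. If $x>\lambda$, then $x\le50\eps r/\kappa\le r/4$, and again $3x^2\le r_k^2$. By~\eqref{eq:threshold}, $\|\theta^{(k)}-\ts\|_2\le r_k$. Hence $\ts\in D_{k+1}$, which completes the induction.

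The implementation of GL is as in the proof of Theorem~\ref{thm:smooth}, with the ball centered at $u$. Computing $\pi$ amounts to solving a bilinear saddle point problem to inverse polynomial accuracy, which projected gradient descent-ascent does in polynomial time.\qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

We use Bernstein's inequality in moment form. If $Z$ is the centered average of $n$ independent variables bounded by $B$ in absolute value and with variance at most $v^2$, then
\begin{equation}\label{eq:bernstein}
\|Z\|_{L_q}\le C\big(v\sqrt{q/n}+Bq/n\big)\qquad\text{for }q\ge2.
\end{equation}
The first sum in~\eqref{eq:estimator} estimates $g_j(\theta^{(0)})$, and the second estimates $g_j(\theta^{(0)}+h)-g_j(\theta^{(0)})$. For each, we bound the effect of the corruption, then the bias and the fluctuation on the clean sample.

\emph{First sum.} The corruption changes it by at most $2\eta\sigma/a_1\le2\sigma a_1$. The bias due to clipping is at most $\sigma^2/(\sigma/a_1)=\sigma a_1$. Let $Z_j$ be the fluctuation and let $q=2\log(ed/(s\delta))$. By~\eqref{eq:bernstein}, $\|Z_j\|_{L_q}\le C\sigma a_1$. We also have $\|Z\|_{(s)}/\sqrt s\le(s^{-1}\sum_j|Z_j|^q)^{1/q}$. By Markov's inequality,
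\[
\Proba\big(\|Z\|_{(s)}>eC\sqrt s\,\sigma a_1\big)\le(d/s)e^{-q}\le\delta/2.
\]

\emph{Second sum.} For $\|h\|_1\le R$, its terms are bounded by $\gamma R\tau^2$, even on corrupted samples. The corruption thus changes it by at most $2\eta\gamma R\tau^2\le2\gamma\varsigma Ra_2$. Since $|X_k-\wt X_k|\le|X_k|^3/\tau^2$, H\"older's inequality bounds the bias by
\[
\gamma\,\E\big[|\langle h,X-\wt X\rangle||X_j|+|\langle h,\wt X\rangle||X_j-\wt X_j|\big]\le\frac{2\gamma R\varsigma^2}{\tau^2}=2\gamma\varsigma Ra_2.
\]
Let $Z'_j$ be the supremum over $\|h\|_1\le R$ of the absolute fluctuation. The $i$-th term is a $\gamma$-Lipschitz function of $\wt X_{ij}\langle h,\wt X_i\rangle$ which vanishes at $0$. Let $\epsilon_i$ be independent random signs. The contraction principle~\cite[Theorem 4.12]{lt} states that applying such functions coordinatewise multiplies the $L_q$ norm of $\sup_{t\in\mathcal T}|\sum_i\epsilon_it_i|$ by at most $2\gamma$, for any bounded $\mathcal T\subset\R^n$. Together with symmetrization, it gives
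\[
\|Z'_j\|_{L_q}\le4\gamma R\,\Big\|\max_k\Big|\frac1n\sum_{i=1}^n\epsilon_i\wt X_{ij}\wt X_{ik}\Big|\Big\|_{L_q}.
\]
Now take $q=2\log(ed/\delta)$, so that $d^{1/q}\le e$. By~\eqref{eq:bernstein} with $v=\varsigma$ and $B=\tau^2$, the right side is at most $C\gamma\varsigma Ra_2$. By Markov's inequality and a union bound, $\max_jZ'_j\le eC\gamma\varsigma Ra_2$ with probability at least $1-de^{-q}\ge1-\delta/2$.

We conclude by adding these bounds and using $\|\cdot\|_{(s)}\le\sqrt s\,\|\cdot\|_\infty$. Both events depend only on the clean sample, so the result holds whatever the adversary does.\qed

\begin{thebibliography}{99}\small

\bibitem{bv} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem{daspremont} A.~d'Aspremont. Smooth optimization with approximate gradient. \emph{SIAM Journal on Optimization}, 19(3), 2008.

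\bibitem{dklp} I.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee and A.~Pensia. Outlier-robust sparse mean estimation for heavy-tailed distributions. arXiv:2211.16333, 2022.

\bibitem{fwz} J.~Fan, W.~Wang and Z.~Zhu. A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{The Annals of Statistics}, 49(3), 2021.

\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31(1), 2015.

\bibitem{ijll} S.~Ilandarideva, A.~Juditsky, G.~Lan and T.~Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497, 2023.

\bibitem{jkt} A.~Juditsky, A.~Kulunchakov and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Information and Inference}, 12(2), 2023.

\bibitem{kos} I.~Karmarkar, L.~O'Carroll and A.~Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

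\bibitem{lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Mathematical Programming}, 149, 2015.

\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{levin} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6, 1965.

\bibitem{ln} C.-H. Liu and G.~Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.

\bibitem{llc} L.~Liu, T.~Li and C.~Caramanis. High dimensional robust $M$-estimation: arbitrary corruption and heavy tails. arXiv:1901.08237, 2019.

\bibitem{lzxyf} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

\bibitem{loginov} T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

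\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30(3), 2007.

\bibitem{mbgm} D.~Mart\'inez-Rubio, B.~Bullins, C.~Guzm\'an and M.~Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

\bibitem{mrg} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.

\bibitem{mg} I.~Merad and S.~Ga\"iffas. Robust methods for high-dimensional linear learning. arXiv:2208.05447, 2022.

\bibitem{nemirovski} A.~Nemirovski. Information-based complexity of linear operator equations. \emph{Journal of Complexity}, 8(2), 1992.

\bibitem{nor} A.~Nemirovski, S.~Onn and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35(1), 2010.

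\bibitem{newman} D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{Journal of the ACM}, 12(3), 1965.

\bibitem{ouyang} Y.~Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.

\bibitem{prasad} A.~Prasad, A.~S. Suggala, S.~Balakrishnan and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{Journal of the Royal Statistical Society, Series B}, 82(3), 2020.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34, 1973.

\bibitem{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62, 1967.

\end{thebibliography}

\end{document}
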